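# Beating One Half for MAX CUT in Deterministic $O(m^{1+\delta})$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast algorithms for the MAX CUT semidefinite program, beginning with that of Klein and Lu, depend on randomly chosen vectors. Without randomness they take quadratic time even on sparse graphs. For every fixed $\delta>0$ we give a deterministic $O(m^{1+\delta})$-time algorithm for graphs with $m$ edges. If the program has value $1-\epsilon$, the algorithm finds a solution of value at least $1-C(\epsilon+\eta)$ and a cut of value at least $1-C\sqrt{\epsilon+\eta}$. Here $C$ depends only on $\delta$, and $\eta=2^{-(\log m)^{1/3}}$. The resulting approximation ratio for MAX CUT is a constant greater than $1/2$, though far below $0.878$. In the same time we approximate the spectral gap of an unweighted graph within a constant factor and an additive $O(\eta)$. The main ingredient is a deterministic way to choose the initial vector for the power method.

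## 1 Introduction

A cut containing half the edges of a graph can be found greedily in linear time [20]. Goemans and Williamson [8] raised the approximation ratio to $0.878$ by using semidefinite programming. When the best cut contains a $1-\epsilon$ fraction of the edges, their cut contains a $1-O(\sqrt\epsilon)$ fraction. Under the Unique Games Conjecture both guarantees are optimal [11].

Klein and Lu [12] showed how to exploit sparsity in solving this program. They build a solution out of rank-one matrices, each found by the power method. For fixed accuracy they need $\tilde O(nm)$ time on a graph with $n$ nodes and $m$ edges. Arora and Kale [1] and Trevisan [21] brought the time down to $\tilde O(m)$, and Lee and Padmanabhan [14] improved the dependence on the accuracy. Trevisan also showed that eigenvectors alone suffice to beat $1/2$.

All these algorithms are randomized. The rounding step can be derandomized [15], but the difficulty arises earlier. The power method needs an initial vector that is not orthogonal to the eigenvector sought, and a random vector serves. The deterministic substitute is to try all $n$ coordinate vectors, which multiplies the time by $n$. This factor is unavoidable for an algorithm that sees a general matrix only through matrix-vector products, since the first $n-1$ products may all be zero. We know of no deterministic $O(m^{1.99})$-time algorithm that beats $1/2$ by a constant on all graphs. Nor do we know of one that tells whether the spectral gap of a bounded-degree graph is a constant or is $o(1)$.

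The closest earlier work is of two kinds. Chuzhoy, Gao, Li, Nanongkai, Peng, and Saranurak [5] approximate conductance deterministically in $O(m^{1+\delta})$ time. They lose a polylogarithmic factor, so they cannot certify constant expansion. Dellamonica et al. [6], Fox, Lovász, and Zhao [7], and Bhattacharjee et al. [2] give fast deterministic algorithms that detect eigenvalues of order $n$ in matrices with bounded entries. These are informative for dense graphs.

In this paper we choose the initial vector by examining the entries of the matrix. For every fixed $\delta>0$ we obtain the following in deterministic $O(m^{1+\delta})$ time. The constants depend on $\delta$, and $\eta=2^{-(\log m)^{1/3}}$.

- If the edge costs are nonnegative and sum to one, and the semidefinite program has value $1-\epsilon$, we find a solution of value $1-O(\epsilon+\eta)$ and a cut of value $1-O(\sqrt{\epsilon+\eta})$ (Theorem 1).
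- We approximate MAX CUT with ratio $1/2+\Omega(1)$ (Corollary 1).
- In an unweighted graph we approximate the spectral gap within a constant factor and an additive $O(\eta)$. If the graph has conductance $\phi$, we find a cut of conductance $O(\sqrt{\phi+\eta})$ (Corollary 2).

These results fall short of a full derandomization. We approximate the distance of the optimum from one only within a factor $2^{O(\delta^{-5})}$, so the gain over $1/2$ is tiny. We leave open whether the ratio $0.878$ can be reached in deterministic subquadratic time.

## 2 Background and overview

### 2.1 From the semidefinite program to the initial vector

Like Klein and Lu, we use the method of Plotkin, Shmoys, and Tardos [16], with an approximate eigenvector supplying each rank-one update. The number of iterations is governed by the width, which measures how concentrated these vectors can be. In [12] the width is $n$. Our vectors are spread out, and the width is $m^{O(\delta)}$.

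To find such a vector we transform the graph by derandomized squaring [19] and a zig-zag step [18]. The result is a matrix $B$ with a bounded number of entries per row. The vector we are promised gives $B$ an eigenvalue very close to one, while any vector that $B$ shrinks by at most a factor of two is good enough for us.

We can afford to write down $A=B^t$ for $t=\Theta(\delta\log m)$. This leaves the following problem. The absolute row sums of a sparse matrix $A$ are at most one, and $\|A\|^2\ge m^{-c}$ for a very small $c$. We must find $x$ with $\|Ax\|^2\ge m^{-\delta}\|x\|^2$.

### 2.2 Choosing the initial vector

If some row of $A$ is long, a coordinate vector will do. Otherwise the entries that matter are small. We cut the columns into pieces with $Q$ entries each, where $Q$ is a small power of $m$. The unknown eigenvector $f$ is correlated with this family of pieces. We want another family, still correlated with $f$, in which each coordinate occurs far fewer than $Q$ times. Its members can then serve as the variables of a smaller problem.

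There are two cases. The correlation may come from pairs of coordinates that occur together in many pieces. Then a small subfamily covers all those pairs, and we can work inside its members as if the matrix were dense.

Otherwise each coordinate has many partners. We color the coordinates and form a new piece from the partners of each color. By the Cauchy–Schwarz inequality the correlation survives, although we never look at $f$. Each repetition confines the pieces to polynomially smaller blocks of coordinates, so the first case must occur after a constant number of repetitions. The idea of alternately bucketing and pairing comes from Blum, Kalai, and Wasserman [3] and Wagner [22], who apply it to random inputs.

## 3 Preliminaries

Logarithms are to the base two. We fix $0<\delta\le1$, and hidden constants may depend on $\delta$ except in the exponent of $2^{O(\delta^{-5})}$. The parameter $m$ is an upper bound on the numbers of nodes and edges, so we may assume that it exceeds any constant depending on $\delta$. Let $\eta=\eta(m)=2^{-(\log m)^{1/3}}$.

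Time is measured on a RAM with $O(\log m)$-bit words. The matrices of Section 6 are computed exactly. Elsewhere we describe the computations over the reals; keeping $O(\log m)$ significant bits affects only the constants.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. *Row sums* and *column sums* are always sums of absolute values. We often use Schur's bound: $\|M\|^2$ is at most the largest row sum of $M$ times its largest column sum.

Let $G$ have nonnegative edge costs $w_{ij}$ that sum to one. The VECTOR MAX CUT problem is to choose unit vectors $v_i$ maximizing

$$\sum_{ij}w_{ij}\frac{1-v_i\cdot v_j}{2}=1-\frac14\sum_{ij}w_{ij}\|v_i+v_j\|^2 ,$$

where the sums are over edges. We call the subtracted term the *deficit* of the solution. The optimum is at least the value of every cut.

A *signed graph* is an unweighted multigraph without isolated nodes in which each edge $e$ has a sign $s_e=\pm1$. Loops are allowed, and a loop adds two to the degree $d_i$ of its node. Define

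$$\mathcal E(x)=\sum_{e=ij}(x_i-s_ex_j)^2,\qquad \|x\|_d^2=\sum_i d_ix_i^2 .$$

Then $\mathcal E(x)\le2\|x\|_d^2$. We define $\|x\|_p$ in the same way for other weight vectors $p$.

We use the following standard expanders (take powers of the graphs in [9]). For each $0<\lambda\le1/2$ there is a degree $D=\lambda^{-O(1)}$ such that, for every $k$, one can construct in $\tilde O(kD)$ time a $D$-regular multigraph on $k$ nodes whose walk matrix is within $\lambda$ of the averaging matrix in operator norm.

We also need a standard splitting lemma. Let $\Lambda$ be the least power of two that is at least $50\ln(2m^2)$.

**Lemma 1** Suppose we are given sets of total size $s\le m^2$, and a power of two $r\le m^{O(1)}$. In $\tilde O(s)$ time one can color their elements with $r$ colors so that each set $S$ has between $|S|/(2r)-\Lambda$ and $2|S|/r+\Lambda$ elements of each color.

**Proof** Let $\lambda=\ln(2m^2)$. By Hoeffding's bound, a random two-coloring splits every $S$ into parts of size $|S|/2\pm\sqrt{\lambda|S|}$, except with probability at most $1/m^2$. The method of conditional probabilities [17] finds such a coloring in $\tilde O(s)$ time. Each part $S'$ satisfies $\big|\sqrt{|S'|}-\sqrt{|S|/2}\big|\le\sqrt{2\lambda}$.

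Recurse within both colors to depth $\log r$, keeping only the nonempty parts. The errors form a geometric series, so each final part satisfies $\big|\sqrt{|S'|}-\sqrt{|S|/r}\big|\le5\sqrt\lambda$. Both bounds now follow from $(a+b)^2\le2a^2+2b^2$. □

## 4 VECTOR MAX CUT

**Theorem 1** For every fixed $0<\delta\le1$ there are a constant $C=2^{O(\delta^{-5})}$ and a deterministic $O(m^{1+\delta})$-time algorithm with the following guarantee. Suppose the edge costs are nonnegative and sum to one, and the optimum of VECTOR MAX CUT is $1-\epsilon$. Then the algorithm outputs unit vectors of deficit at most $C(\epsilon+\eta)$, and a cut of value at least $1-C\sqrt{\epsilon+\eta}$.

We prove the time bound $O(m^{1+5\delta})$, which suffices after rescaling $\delta$.

### 4.1 Problem reduction

Replace each edge $ij$ by $k_{ij}=\lceil w_{ij}m/\eta\rceil$ parallel edges of sign $-1$, and discard isolated nodes. The resulting signed graph has $m_1$ edges, where $m/\eta\le m_1\le2m/\eta$. Thus $w_{ij}\le2k_{ij}/m_1$. For the rest of this section, $\mathcal E$ and $d$ refer to this graph.

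Let $\gamma\le1$ be a power of two with $\epsilon+\eta\le\gamma\le2(\epsilon+\eta)$. The algorithm tries every power of two in $[\eta,1]$, abandons a trial if the guarantee of Lemma 3 fails, and keeps the best solution. We may therefore assume that $\gamma$ is known. Note that $n\le\gamma m_1$.

**Lemma 2** For every probability distribution $p$ on the nodes there is $y\in[-1,1]^n$ with $\mathcal E(y)\le16\gamma m_1$ and $\|y\|_p^2\ge1/4$.

**Proof** The optimal vectors satisfy $\sum k_{ij}\|v_i+v_j\|^2\le4\epsilon m/\eta+4m\le4\gamma m_1$. Let $g$ be a standard Gaussian vector, and let $y_i$ be $g\cdot v_i$ truncated to $[-1,1]$. Truncation is odd and does not increase distances, so the expectation of $\mathcal E(y)$ is at most $4\gamma m_1$. Hence the first condition fails with probability at most $1/4$.

Each $y_i^2$ has expectation greater than $1/2$, and $\|y\|_p^2\le1$. Hence the second condition holds with probability at least $1/3$. □

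### 4.2 Bounding the width

The following theorem, proved in Section 5, takes the place of the randomized power method.

**Theorem 2** For every fixed $0<\delta\le1$ there are a constant $C_0=2^{O(\delta^{-5})}$ and a deterministic $O(m^{1+\delta})$-time algorithm with the following guarantee. Given a signed graph with at most $m$ edges and a number $\gamma\ge\eta^2$, it outputs $x\in[-1,1]^n$. For every nonzero $y\in[-1,1]^n$ with $\mathcal E(y)\le\gamma\|y\|_d^2$, the output satisfies

$$\mathcal E(x)\le C_0\gamma\|x\|_d^2\qquad\text{and}\qquad\|x\|_d^2\ge m^{-\delta}\|y\|_d^2 .$$

Let $\omega=m^{2\delta}$. The next lemma shows that $\omega$ bounds the width.

**Lemma 3** Given a probability distribution $p$ on the nodes, one can find in $m^{1+\delta+o(1)}$ time a vector $u$ such that $\|u\|_p=1$, $\mathcal E(u)\le112C_0\gamma m_1$, and $u_i^2\le\omega$ for every $i$.

**Proof** Let $R=140C_0$. At each node $i$ add $\lceil\gamma d_i\rceil$ negative loops and $\lceil Rm_1p_i\rceil$ positive loops. The new graph has $m'=O(m_1)=m^{1+o(1)}$ edges. Its degrees $d'$ and its form $\mathcal E'$ satisfy

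$$2Rm_1p_i\le d_i'\le2Rm_1p_i+5d_i,\qquad \mathcal E'(x)\ge\mathcal E(x)+4\gamma\|x\|_d^2 .$$

We added at most $3\gamma m_1$ negative loops. The vector of Lemma 2 therefore has $\mathcal E'(y)\le28\gamma m_1$ and $\|y\|_{d'}^2\ge Rm_1/2$.

Apply Theorem 2 to the new graph with parameter $56\gamma/R$, which is at least $\eta(m')^2$. The output satisfies

$$\mathcal E(x)+4\gamma\|x\|_d^2\le\frac{56C_0\gamma}{R}\|x\|_{d'}^2\le112C_0\gamma m_1\|x\|_p^2+2\gamma\|x\|_d^2 .$$

It follows that $\mathcal E(x)\le112C_0\gamma m_1\|x\|_p^2$ and $\|x\|_d^2\le56C_0m_1\|x\|_p^2$. The latter gives $\|x\|_{d'}^2\le4Rm_1\|x\|_p^2$. Theorem 2 also gives $\|x\|_{d'}^2\ge(m')^{-\delta}Rm_1/2$. Hence $\|x\|_p^2\ge(m')^{-\delta}/8\ge1/\omega$, and we take $u=x/\|x\|_p$. □

### 4.3 The algorithm

Let $T=\lceil4\omega\ln m\rceil$. The algorithm EMBED is as follows.

1. Let $q_i=1$ for every node $i$.
2. For $t=1,\dots,T$ do
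   - (a) Let $u^{(t)}$ be the vector of Lemma 3 for the distribution proportional to $q$.
   - (b) Multiply each $q_i$ by $1-(u_i^{(t)})^2/(2\omega)$.
3. Let $h_i=\frac2{\sqrt T}\,(u_i^{(1)},\dots,u_i^{(T)})$, and return the vectors $v_i=h_i/\|h_i\|$.

**Lemma 4** The algorithm EMBED takes $m^{1+3\delta+o(1)}$ time and returns vectors of deficit at most $224C_0\gamma$.

**Proof** The time bound follows from Lemma 3. Each iteration multiplies $\sum_iq_i$ by $1-1/(2\omega)$. Since $1-z\ge e^{-2z}$ for $0\le z\le1/2$,

$$\exp\Big(-\frac1\omega\sum_t(u_i^{(t)})^2\Big)\le ne^{-T/(2\omega)}\le e^{-T/(4\omega)} .$$

Thus $\|h_i\|\ge1$, and $v_i$ is the projection of $h_i$ onto the unit ball. This projection is odd and does not increase distances. Therefore

$$\sum k_{ij}\|v_i+v_j\|^2\le\frac4T\sum_t\mathcal E(u^{(t)})\le448C_0\gamma m_1 .$$

The lemma follows from $w_{ij}\le2k_{ij}/m_1$. □

### 4.4 Rounding

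We round by thresholds, in the manner of Kleinberg and Tardos [13] and Trevisan [21].

**Lemma 5** Given unit vectors in $\mathbb R^T$ of deficit $\theta$, one can find a cut of value at least $1-4\sqrt\theta-1/m$ in deterministic $\tilde O(mT^2)$ time.

**Proof** In one round we choose $k\in\{1,\dots,T\}$ and $z\in(0,1]$. Every unassigned node $i$ with $v_{ik}^2\ge z$ goes to the side given by the sign of $v_{ik}$. An edge is *live* while both its ends are unassigned. It *fails* in the round in which it ceases to be live, unless its ends go to opposite sides in that round.

Suppose $k$ and $z$ are uniformly random. An edge $ij$ remains live with probability at most $1-1/T$. It fails with probability at most

$$\frac1T\sum_k|v_{ik}+v_{jk}|\,(|v_{ik}|+|v_{jk}|)\le\frac2T\|v_i+v_j\| .$$

When $\ell$ rounds remain, define the potential to be the cost of the failed edges plus

$$\sum_{ij\text{ live}}w_{ij}\Big(2\|v_i+v_j\|+(1-1/T)^\ell\Big).$$

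A random round does not increase the expected potential. By sorting each coordinate we find the best pair $(k,z)$ in $\tilde O(mT)$ time.

Run $\lceil T\ln m\rceil$ rounds and place the remaining nodes arbitrarily. The final potential is at least the uncut cost. By the Cauchy–Schwarz inequality, the initial potential is at most $4\sqrt\theta+1/m$. □

Theorem 1 follows from Lemmas 4 and 5.

**Corollary 1** For every fixed $\delta>0$ there is $\epsilon_0>0$ such that MAX CUT with nonnegative costs can be approximated with ratio $(1+\epsilon_0)/2$ in deterministic $O(m^{1+\delta})$ time.

**Proof** Let $\epsilon_0=1/(32C^2)$, where $C\ge1$. We may assume $\eta\le\epsilon_0$. Return the better of the greedy cut and the cut of Theorem 1. If the maximum cut has value less than $1-\epsilon_0$, the greedy cut achieves the ratio. Otherwise the second cut has value at least $3/4$. □

## 5 The power method

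In this section we derive Theorem 2 from the following result, which is proved in Section 6.

**Theorem 3** For every fixed $0<\delta\le1$ there are a constant $c=2^{-O(\delta^{-5})}$ and a deterministic $O(m^{1+\delta})$-time algorith with the following guarantee, for all sufficiently large $m$. The input is a symmetric matrix $A$ of order $n\le m$, with at most $m$ nonzero entries and row sums at most one. Its entries are rationals with a common denominator $m^{O(1)}$. The output is a vector $x\in[-1,1]^n$ such that

1. $\|Ax\|^2\ge m^{-\delta}\|x\|^2$, and
2. $\|Ax\|^2\ge m^{-\delta}\|y\|^2$ for every $y\in[-1,1]^n$ with $\|Ay\|^2\ge m^{-c}\|y\|^2$.

### 5.1 Definitions

We represent a graph by its *ports*, the ends of its edges. The ports at a node form a *cloud*. Let $S$ be the symmetric signed permutation matrix that exchanges the two ends of each edge and multiplies by its sign. We also allow ports that are fixed by $S$. Let $\Pi$ be the matrix that averages each cloud.

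The *walk matrix* is $\Pi S\Pi$. It acts on the vectors that are constant on clouds, which we identify with vectors on the nodes. In this section $\|x\|^2$ denotes the average of the squares over the ports. Cloud sizes will always be proportional to the degrees $d_i$, so on the nodes this norm is a fixed multiple of $\|\cdot\|_d$.

Add $d_i$ fixed ports of sign $+1$ at each node $i$, and let $W$ be the resulting walk matrix. Then $0\preceq W\preceq I$, and for vectors on the nodes

$$1-\frac{\langle x,Wx\rangle}{\|x\|^2}=\frac{\mathcal E(x)}{2\|x\|_d^2}.\tag{1}$$

Suppose $E$ applies a $D$-regular expander within each cloud, with $\|E-\Pi\|\le\lambda$. Then $SES$ is the walk matrix of a signed $D$-regular graph on the ports. Merging each cloud into a node gives the *derandomized square* [19]. It has $D$ times as many ports, and its walk matrix $\Pi SES\Pi$ is within $\lambda$ of $(\Pi S\Pi)^2$.

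### 5.2 The algorithm

Let $D_0\ge2$ be the expander degree for $\lambda=1/20$. Let $\delta'=\delta/(8\log D_0)$, let $c\le1$ be the constant of Theorem 3 for $\delta'$, and let $\rho=c/16$. If $\gamma>\rho$, the all-one vector satisfies Theorem 2 with $C_0=8/\rho$. Otherwise the procedure POWER is as follows.

1. Let $\ell$ be the largest power of two not exceeding $\rho/\gamma$. Take $\log\ell$ derandomized squares with $\lambda=\rho/\ell$. Let $S$ and $\Pi$ now refer to the resulting graph.
2. Let $E$ apply an expander with $\lambda=1/20$ within each cloud. Let $B=ESE$ and $t=\lceil\delta'\log m\rceil$.
3. Let $x_0$ be the output of Theorem 3 on $A=B^t$, with parameter $\delta'$ and size bound $m'=\lceil m^{1+\delta/3}\rceil$.
4. Let $x_1=B^{t-1}x_0$, and return $x=W^\ell\Pi x_1$.

**Proof of Theorem 2** Since $\log\ell\le2(\log m)^{1/3}$, there are $m2^{O(\log^2\ell+\log\ell)}=m^{1+o(1)}$ ports. The matrix $B$ has at most $D_0^2$ entries per row. Hence $A$ has at most $m^{1+\delta/4+o(1)}\le m'$ entries, and can be computed within that time. The total time is $O((m')^{1+\delta'})=O(m^{1+\delta})$. All the matrices have row sums at most one, so $x\in[-1,1]^n$.

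Each squaring at most doubles the earlier error and adds $\rho/\ell$ to it. Thus

$$\|\Pi S\Pi-W^\ell\Pi\|\le\rho\le1/10,\qquad\|B-\Pi S\Pi\|\le1/10.\tag{2}$$

Let $y$ be as in the theorem. Since $Ey=y$, it follows from (1), (2), and Jensen's inequality that

$$\langle y,By\rangle\ge\big((1-\gamma/2)^\ell-\rho\big)\|y\|^2\ge(1-2\rho)\|y\|^2 .$$

By Jensen's inequality again,

$$\|B^ty\|^2\ge(1-2\rho)^{2t}\|y\|^2\ge m^{-8\rho}\|y\|^2=m^{-c/2}\|y\|^2.\tag{3}$$

Theorem 3 therefore gives $\|B^tx_0\|\ge m^{-\delta'}\|y\|>0$, and also $\|B^tx_0\|\ge m^{-\delta'}\|x_0\|\ge2^{-t}\|x_0\|$.

The ratios $\|B^{k+1}x_0\|/\|B^kx_0\|$ are nondecreasing in $k$ because $B$ is symmetric. Hence $\|Bx_1\|\ge\|x_1\|/2$. By (2),

$$\|x\|\ge\|x_1\|/4\ge m^{-\delta'}\|y\|/4 ,$$

which proves the second inequality of the theorem.

Let $a_k=\langle\Pi x_1,W^k\Pi x_1\rangle$. The ratios $a_{k+1}/a_k$ are nondecreasing because $W\succeq0$. Thus

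$$\frac{\langle x,Wx\rangle}{\|x\|^2}=\frac{a_{2\ell+1}}{a_{2\ell}}\ge\Big(\frac{a_{2\ell}}{a_0}\Big)^{1/(2\ell)}\ge4^{-1/\ell}\ge1-\frac2\ell .$$

By (1), $\mathcal E(x)\le(4/\ell)\|x\|_d^2\le(8/\rho)\gamma\|x\|_d^2$. □

## 6 The initial vector

In this section we prove Theorem 3. Norms are once more the ordinary Euclidean ones.

### 6.1 Definitions

Let $\beta=1/\lceil100/\delta\rceil$. Let $Q$ and $K$ be the least powers of two with $Q\ge m^{\beta^2}$ and $K\ge m^{\beta^3}$. For large $m$ we have $K^3\le\sqrt Q$. Define the constants

$$J=2/\beta^3,\qquad a=5^{J+1},\qquad b=2a+2,\qquad c=\frac{\beta^3}{10\,b^{4/\beta^2+1}} .$$

Call $\tau$ *admissible* if $K^{-1/10}\le\tau\le m^{-c}$. In that case $1/\tau$ exceeds any fixed power of $\log m$, and we use extra powers of $\tau$ to absorb logarithmic factors.

A *family* $\mathcal H$ is a list of vectors with entries in $[-1,1]$, each having at most $Q$ nonzero entries. Its *size* is the total number of nonzero entries. A member *contains* the coordinates in its support. Each family comes with a power of two $L$, its *load*, such that no coordinate is contained in more than $L$ members. Let

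$$\Gamma=\frac1{LQ}\sum_{h\in\mathcal H}hh^T .$$

We say that $\mathcal H$ *$\tau$-detects* a vector $f$ if $f^T\Gamma f\ge\tau\|f\|^2$.

The matrix $\Gamma$ has row sums at most one and entries of magnitude at most $1/Q$. Each row has at most $LQ$ nonzero entries. For a matrix $M$ and a power of two $\Delta$, let $M_\Delta$ consist of the entries of $M$ whose magnitude lies in $(1/(2\Delta),1/\Delta]$, with zeros elsewhere.

**Lemma 6** Suppose $\tau$ is admissible and $\mathcal H$ $\tau$-detects $f$. Then for some power of two $\Delta\in[Q,LQ^2]$,

$$f^T\Gamma_\Delta f\ge\tau^2\|f\|^2,\tag{4}$$

provided $L\le m^{O(1)}$.

**Proof** The entries belonging to none of these matrices have magnitude at most $1/(2LQ^2)$. They form a matrix of norm at most $1/(2Q)\le\tau/2$. There are $O(\log m)$ values of $\Delta$. □

### 6.2 Reducing the load

We give one procedure for small $\Delta$ and another for large $\Delta$. Neither depends on $f$ or $\tau$. Let $\mathcal H$ have load $L\le m^{O(1)}$ and size $s\le m^{7/4}$, and let $\tau$ be admissible.

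For $Q\le\Delta\le KQ$, the procedure THIN$(\mathcal H,\Delta)$ is as follows.

1. Select a subfamily of load $L_1=64\Lambda\Delta/Q$ such that, for each nonzero entry $(i,j)$ of $\Gamma_\Delta$, some selected member contains both $i$ and $j$.
2. Assign each such entry to one such member. This gives $\Delta\Gamma_\Delta=\sum_hB_h$, where $B_h$ is confined to the coordinates of $h$ and has entries in $[-1,1]$. Add zero rows so that each $B_h$ has exactly $Q$ rows.
3. For each selected $h$ choose rows $z_1,\dots,z_K$ of $B_h$, with repetition, such that in Frobenius norm
$$\Big\|\frac1K\sum_kz_kz_k^T-\frac1QB_h^TB_h\Big\|_F\le\frac Q{\sqrt K}.\tag{5}$$
4. Return all the chosen rows, with load $KL_1$.

**Lemma 7** The procedure THIN takes $\tilde O(sKQ^3)$ time. Its output has load at most $K^3$ and $\tau^5$-detects every $f$ satisfying (4).

**Proof** For each nonzero entry $(i,j)$ of $\Gamma_\Delta$, more than $LQ/(2\Delta)$ members contain both $i$ and $j$. Let $r$ be the largest power of two not exceeding $\max\{1,LQ/(8\Delta\Lambda)\}$. If $r=1$, select every member.

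Otherwise use Lemma 1 to color the members with $r$ colors. There is a set for each entry and a set for each coordinate, consisting of the members that contain it. Select the members of the first color. Each entry keeps at least $LQ/(4\Delta r)-\Lambda\ge\Lambda$ members.

In both cases each coordinate is contained in at most $2L/r+\Lambda\le L_1$ selected members. The output has load $KL_1\le64\Lambda K^2\le K^3$.

For Step 3, observe that the matrices $zz^T-B_h^TB_h/Q$ have mean zero over the rows $z$. Their mean squared Frobenius norm is at most $Q^2$. Choosing the rows greedily, we thus increase the squared norm of the partial sum by at most $Q^2$ at each step. This gives (5) in $O(KQ^3)$ time per member.

Let $f_h$ be the restriction of $f$ to the coordinates of $h$. Summing over selected members, $\sum_h\|f_h\|^2\le L_1\|f\|^2$. By (4), $\Delta\tau^2\|f\|^2\le\sum_h\|f_h\|\,\|B_hf\|$. The Cauchy–Schwarz inequality yields

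$$\sum_h\|B_hf\|^2\ge\frac{\Delta^2\tau^4}{L_1}\|f\|^2=\frac{\tau^4L_1Q^2}{(64\Lambda)^2}\|f\|^2\ge2\tau^5L_1Q^2\|f\|^2 .$$

By (5) and the inequality $K^{-1/2}\le\tau^5$, the chosen rows satisfy

$$\frac1K\sum_z(z\cdot f)^2\ge\sum_h\Big(\frac{\|B_hf\|^2}Q-\tau^5Q\|f_h\|^2\Big)\ge\tau^5L_1Q\|f\|^2 .\qquad\square$$

To measure progress when $\Delta$ is large, we maintain a partition of the coordinates into *blocks*, such that each member lies within one block. There will be at most $m^{3/2}$ coordinates. For $\Delta>KQ$, the procedure SPLIT$(\mathcal H,\Delta)$ is as follows.

1. Let $r=8\Delta/Q$. Color the coordinates with $r$ colors by applying Lemma 1 to the blocks and to the supports of the rows of $\Gamma_\Delta$.
2. Divide each block according to color.
3. Divide each row of $\Delta\Gamma_\Delta$ according to color. Return the nonzero parts, with load $L'=2\Delta$.

**Lemma 8** The output of SPLIT is a family of load $L'$ and size at most $sL'/L$, each of whose members lies within a new block. It $\tau^5$-detects every $f$ satisfying (4).

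**Proof** Each row and each column of $\Gamma_\Delta$ has at most $2\Delta$ nonzero entries. This gives the load. It also shows that each part has at most $4\Delta/r+\Lambda=Q/2+\Lambda\le Q$ nonzero entries. Each row of $\Gamma$ lies within an old block, so each part lies within a new one. The magnitudes of the entries of $\Gamma$ sum to at most $s/L$, so $\Gamma_\Delta$ has at most $2\Delta s/L$ nonzero entries.

By (4), $\|\Gamma_\Delta f\|\ge\tau^2\|f\|$. Each row is the sum of at most $r$ parts $h'$, so

$$\sum_{h'}(h'\cdot f)^2\ge\frac{\Delta^2}r\|\Gamma_\Delta f\|^2\ge\frac{\tau^4}{16}L'Q\|f\|^2\ge\tau^5L'Q\|f\|^2 .\qquad\square$$

The procedure COMPRESS$(\mathcal H)$ is as follows. In the outermost call there is a single block, consisting of all the coordinates that occur in $\mathcal H$.

1. For each power of two $\Delta\in[Q,LQ^2]$ do
   - (a) If $\Delta\le KQ$, output THIN$(\mathcal H,\Delta)$.
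   - (b) If $\Delta>KQ$ and some block has more than $Q$ coordinates, call COMPRESS on SPLIT$(\mathcal H,\Delta)$ with its new blocks.

**Lemma 9** Suppose $\mathcal H$ has size $s\le m^{3/2}$ and load $L\le m^6$. Then COMPRESS takes $O(sm^{6\beta})$ time and outputs $(\log m)^{O(1)}$ families, each of load at most $K^3$. If $\mathcal H$ $\tau$-detects $f\ne0$, and both $\tau$ and $\tau^a$ are admissible, then one of the output families $\tau^a$-detects $f$.

**Proof** A call to SPLIT divides a block of size $k$ into blocks of size at most $2k/r+\Lambda$. After successive calls with $r_1,\dots,r_j$ colors, the blocks therefore have size at most $m^2\prod_i(2/r_i)+2\Lambda$. Always $2/r_i\le1/K$, and $K^J\ge m^2$. Since $1+2\Lambda\le Q$, the recursion has depth at most $J$. Hence there are $(\log m)^{O(1)}$ calls.

We next bound the loads. A call to SPLIT that produces load at least $Qm^\beta$ has $2/r\le m^{-\beta}$. Thus there are at most $2/\beta$ such calls along any path of the recursion. Each multiplies the load by at most $2Q^2$. Every load is therefore at most

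$$LQm^\beta(2Q^2)^{2/\beta}=O(LQm^{5\beta}).$$

By Lemma 8 the ratio of size to load never increases, so every call has size $O(sQm^{5\beta})$. The total time is $\tilde O(sKQ^4m^{5\beta})=O(sm^{6\beta})$.

Finally, suppose a family at depth $j$ detects $f$ with parameter $\tau_j=\tau^{5^j}$. Take the $\Delta$ given by Lemma 6. If $\Delta\le KQ$, Lemma 7 gives an output family that $\tau_j^5$-detects $f$, and $\tau_j^5\ge\tau^a$.

If $\Delta>KQ$, some block has more than $Q$ coordinates. Otherwise we would have $\|\Gamma_\Delta\|\le Q/\Delta<1/K<\tau_j^2$, contrary to (4). The recursive call is thus made, and by Lemma 8 its family $\tau_{j+1}$-detects $f$. Since the depth is bounded, the first case eventually occurs. □

### 6.3 The algorithm

The algorithm maintains a matrix $Z$ with $n$ columns, the product $M=ZA$, and a power of two $\mu$. The column sums of $Z$ are at most one, and its row sums are at most $\mu$. The same bounds then hold for $M$. Each row of $Z$ acts as a variable standing for about $\mu$ of the original coordinates.

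The procedure SEARCH$(Z,M,\mu)$ is as follows.

1. If $\mu>m^2$, return.
2. Call row $i$ *long* if $\|M_i\|^2\ge\mu/Q^2$. Choose signs $\xi_i$ for the long rows greedily, so that $\|\sum\xi_iM_i\|^2\ge\sum\|M_i\|^2$. Record the candidate $x=\sum\xi_iZ_i$.
3. Delete the long rows from $Z$ and $M$, obtaining $\hat Z$ and $\hat M$.
4. For each power of two $\Delta\in[Q,m^3]$ do
   - (a) Divide each column of $\Delta\hat M_\Delta$ arbitrarily into at most $2\Delta/Q$ parts, each with at most $Q$ nonzero entries. The parts form a family $\mathcal H_\Delta$ of load $2\Delta\mu$.
   - (b) For each family output by COMPRESS$(\mathcal H_\Delta)$, let $H$ be the matrix whose rows are its members, and let $L$ be its load. Call SEARCH$(H\hat Z/L,\;H\hat M/L,\;\mu Q/L)$.

We call SEARCH$(I,A,1)$ and output the candidate that maximizes $\|Ax\|$.

Step 4(a) is valid because $\hat M_\Delta$ has at most $2\Delta$ nonzero entries per column and at most $2\Delta\mu$ per row. Step 4(b) preserves the bounds on $Z$, because $H/L$ has column sums at most one and row sums at most $Q/L$.

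**Lemma 10** The algorithm takes $O(m^{1+19\beta})$ time. Every call that gets past Step 1 has depth at most $4/\beta^2$.

**Proof** Each level multiplies $\mu$ by $Q/L\ge\sqrt Q\ge m^{\beta^2/2}$, which bounds the depth. There are thus $(\log m)^{O(1)}$ calls. Each column of $H$ has at most $K^3$ nonzero entries, so each level multiplies the numbers of nonzero entries of $Z$ and $M$ by at most $K^3$. In a call that gets past Step 1, these numbers are at most $mK^{12/\beta^2}=O(m^{1+12\beta})$. The time bound follows from Lemma 9. □

If a call has $g$ long rows, its candidate satisfies

$$x\in[-1,1]^n,\qquad\|x\|^2\le\sum_j|x_j|\le g\mu,\qquad\|Ax\|^2\ge g\mu/Q^2.\tag{6}$$

The last inequality holds because $Ax=\sum\xi_iM_i$.

**Lemma 11** Let $y\in[-1,1]^n$ be nonzero, and let $\tau$ and $\tau^b$ be admissible. Suppose a call to SEARCH has

$$\|My\|^2\ge\tau\mu\|y\|^2.\tag{7}$$

Then the call gets past Step 1. Moreover, either its candidate has $\|Ax\|^2\ge\|y\|^2/Q^3$, or one of its recursive calls satisfies (7) with $\tau^b$ in place of $\tau$.

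**Proof** The column sums of $M$ are at most one, so its row sums are at most $n$. Hence $\tau\mu\le\|M\|^2\le n\le m$, and $\mu\le m^2$.

Each entry of $My$ has magnitude at most $\mu$. Suppose the long rows contribute at least $\tau\mu\|y\|^2/2$ to $\|My\|^2$. Then $g\mu\ge\tau\|y\|^2/2\ge\|y\|^2/Q$, and the first alternative follows from (6).

Otherwise let $f=\hat My$, so that $\|f\|^2\ge\tau\mu\|y\|^2/2$. Since $\|f\|^2=y\cdot\hat M^Tf$, we have

$$\|\hat M^Tf\|\ge\sqrt{\tau\mu/2}\,\|f\| .$$

In a row that is not long, the magnitudes exceeding $1/Q$ sum to at most $Q\cdot\mu/Q^2$. These entries therefore form a matrix of norm at most $\sqrt{\mu/Q}$. The entries of magnitude at most $m^{-3}$ number at most $m^2$, so they form a matrix of norm at most $m^{-2}$. Together the two norms are less than half of $\sqrt{\tau\mu/2}$.

Hence one of the $O(\log m)$ values of $\Delta$ in Step 4 has $\|\hat M_\Delta^Tf\|^2\ge4\tau^2\mu\|f\|^2$. For this value,

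$$\sum_{h\in\mathcal H_\Delta}(h\cdot f)^2\ge\frac Q{2\Delta}\,\Delta^2\|\hat M_\Delta^Tf\|^2\ge\tau^2(2\Delta\mu)Q\|f\|^2 .$$

That is, $\mathcal H_\Delta$ $\tau^2$-detects $f$. By Lemma 9, some output family has $\|Hf\|^2\ge\tau^{2a}LQ\|f\|^2$. The corresponding recursive call satisfies

$$\Big\|\frac{H\hat My}L\Big\|^2\ge\tau^{2a}\,\frac QL\,\|f\|^2\ge\tau^b\,\frac{\mu Q}L\,\|y\|^2 .\qquad\square$$

**Proof of Theorem 3** The time bound follows from Lemma 10. Both recursions have constant depth and divide only by powers of two, so all matrix entries have $O(\log m)$ bits. Since $Q^3\le m^\delta$, the first guarantee follows from (6).

Let $y\ne0$ be as in the second guarantee. The outermost call satisfies (7) with $\tau=m^{-c}$. By the choice of $c$, the number $\tau^{b^j}$ is admissible for every $j\le4/\beta^2+1$. Apply Lemma 11 repeatedly. By Lemma 10, no call at depth $4/\beta^2+1$ gets past Step 1, so the first alternative occurs before that depth. Some candidate therefore has $\|Ax\|^2\ge\|y\|^2/Q^3\ge m^{-\delta}\|y\|^2$. □

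## 7 The spectral gap

When all signs are $+1$, the spectral gap $\lambda_2$ is the minimum of $\mathcal E(x)/\|x\|_d^2$ over nonzero $x$ with $\sum_id_ix_i=0$. The conductance of a cut is its number of edges divided by the smaller of the degree sums of its two sides. Let $\phi$ be the minimum conductance.

Cheeger's inequality (see [4]) states that $\lambda_2\le2\phi$. It also states that, for any such $x$, some threshold cut of $x$ has conductance at most $\sqrt{2\mathcal E(x)/\|x\|_d^2}$.

**Corollary 2** Fix $0<\delta\le1$. Given an unweighted graph without isolated nodes, one can find in deterministic $O(m^{1+\delta})$ time a nonzero $x$ with $\sum_id_ix_i=0$ and $\mathcal E(x)\le C(\lambda_2+\eta)\|x\|_d^2$. One can also find a cut of conductance at most $C\sqrt{\phi+\eta}$. Here $C=2^{O(\delta^{-5})}$.

**Proof** Try every power of two $\gamma\in[\eta,4]$, and keep the best nonzero output. Consider the least such $\gamma$ with $\gamma\ge\lambda_2$. If $\gamma>\rho$, any nonzero $x$ with $\sum_id_ix_i=0$ will do. Otherwise we modify Step 3 of POWER so that it ignores the constant vector.

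Let $F$ be the walk matrix of an expander with $\lambda=1/20$ on all the ports. Let $P=(I-F)/2$ and $A=PB^tP$. This matrix is symmetric, has row sums at most one, and has at most $m'$ nonzero entries. Let $x_0=Px'$, where $x'$ is the output of Theorem 3 on $A$.

Let $y$ attain $\lambda_2$. On the vectors orthogonal to the constants, the eigenvalues of $P$ lie between $1/3$ and $1$. We can therefore scale $y$ so that $y=Py'$, where $y'$ has entries in $[-1,1]$ and $\|y'\|\le3\|y\|$. By (3),

$$\|Ay'\|^2\ge m^{-c/2}\|y'\|^2/81\ge(m')^{-c}\|y'\|^2 .$$

Theorem 3 now gives $Ax'\ne0$ and

$$\|B^tx_0\|\ge\|Ax'\|\ge2^{-t}\|x'\|\ge2^{-t}\|x_0\| .$$

As in the proof of Theorem 2, the output $x$ is nonzero and has $\mathcal E(x)\le(8/\rho)\gamma\|x\|_d^2$. The vector $x_0$ is orthogonal to the constants, and $B$, $\Pi$, and $W$ preserve this property. The cut is obtained by sorting $x$ and applying Cheeger's inequality. □
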